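# MINIMAL COMMITTEES OF PLANE SYSTEMS OF LINEAR INEQUALITIES AND HALVING LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimal committee problem for a nonhomogeneous system of $m$ strict linear inequalities in two unknowns. Unless $NP\subseteq BPP$, it cannot be solved in polynomial time, even within a factor $\exp(c\sqrt{\ln m})$, where $c>0$ is an absolute constant. We also give a deterministic polynomial algorithm with approximation ratio $O(\ln m\cdot H(N)/N)$, where $N=O(m^2)$ and $H(N)$ is the maximal number of halving lines of $N$ points. This dependence cannot be avoided. Unless 3SAT has circuits of quasipolynomial size, the best possible ratio is polynomially related to the maximal number of halving lines per point in configurations of polynomially related bit length.

## 1. INTRODUCTION

We study majority solutions of a possibly inconsistent system

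$$(c_j,h)>b_j,\qquad j=1,\dots,m,\qquad h\in\mathbb R^2, \tag{1}$$

where $m\ge2$, the coefficients are rational, and $c_j\neq0$. The *length* of an object is the number of bits in its description. A *collection* is a finite multiset.

**Definition 1.** A collection of vectors is a *committee* of (1) if every inequality holds for a strict majority of its members. A committee of least size is *minimal*.

**Problem.** Given a system (1) that has a committee, find a committee whose size is as close to minimal as possible.

For homogeneous plane systems the exact problem was solved by Mazurov; see the survey [2]. With three unknowns it is NP-hard; see [1, 3]. Kobylkin [1] singled out the nonhomogeneous plane case as unsolved. He solved it for systems with a committee of three members and for systems whose boundary lines bound a convex $m$-gon. For the related problem of separating point sets in general position in a fixed dimension, boosting gives the ratio $O(\sqrt{m\ln m})$ [4].

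We know of no earlier hardness result for (1). The reductions for separating committees use pairs of close lines with opposite orientations, whose votes cancel outside a thin strip. In system (1) all members have the same orientation, so such pairs are not available.

The answer depends on a classical extremal function. An *arrangement* is a finite set of nonvertical lines with rational coefficients.

**Definition 2.** A *median vertex* of an arrangement is a point that lies on exactly two of its lines and has equally many lines above and below it. Let $H(n)$ be the maximal number of median vertices of $n$ lines. Let $\Lambda(s)$ be the maximal number of median vertices divided by the number of lines, over arrangements of length at most $s$.

By duality, $H(n)$ is the maximal number of halving lines of $n$ points [5]. For even $n$ it lies between $n\exp(\Omega(\sqrt{\ln n}))$ [6, 7] and $O(n^{4/3})$ [8]. The bound $H(n)\le n^{1+o(1)}$ was recently announced by Gu [9]. Our proofs do not use it.

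We prove three statements. In them $s$ is the length of (1), and $c>0$ is an absolute constant.

1. Unless $NP\subseteq BPP$, no randomized polynomial algorithm has ratio $\exp(c\sqrt{\ln m})$ (Theorem 6.1). This excludes exact algorithms and all polylogarithmic ratios.
2. A deterministic polynomial algorithm has ratio $O(\ln m\cdot H(N)/N)$ with $N=O(m^2)$, and also ratio $O(\Lambda(s^{O(1)})\ln m)$ (Theorem 3.1). With Gu's bound, the ratio is $m^{o(1)}$.
3. Unless 3SAT on formulas of length $\nu$ has circuits of size $\nu^{O(\log\nu)}$, no polynomial algorithm has ratio $\Lambda(s^c)^c$ (Theorem 6.2).

Our reduction is randomized, so we do not obtain hardness from $P\ne NP$ alone.

## 2. REPRESENTATION OF A COMMITTEE AS A COLLECTION OF LINES

### Colored points

After a linear change of variables, the second coordinates of all $c_j$ are nonzero. Identify $h=(h_1,h_2)$ with the line $y=h(x)=h_1x+h_2$. The $j$th inequality becomes $h(x_j)>y_j$ or $h(x_j)<y_j$. Color the point $p_j=(x_j,y_j)$ *black* in the first case and *red* in the second. This is an affine form of the polar representation in [1].

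A small perturbation of a committee is a committee. We may therefore assume that its lines avoid any given finite set of points.

Let $F_K(p)$ be the number of lines of a collection $K$ above $p$ minus the number below $p$. If $K$ avoids the colored points, it is a committee exactly when $F_K>0$ at the black points and $F_K<0$ at the red ones. In that case, for any red $p$ and black $p'$,

$$\#\{h\in K\text{ below }p\text{ and above }p'\}>\#\{h\in K\text{ above }p\text{ and below }p'\}. \tag{2}$$

**Proposition 2.1.** *Let $p_1,\dots,p_k$ have abscissas $x_1\le\dots\le x_k$. Let $z_1,\dots,z_k$ be integers of the same parity, with $z_i=z_{i+1}$ whenever $x_i=x_{i+1}$. Then one can construct a collection $S$ of $|z_1|+\sum_i|z_{i+1}-z_i|$ lines that avoids the points and satisfies $F_S(p_i)=z_i$ for all $i$.*

**Proof.** A horizontal line above all the points adds $1$ to every value, and one below them adds $-1$. Suppose $x_i<x_{i+1}$. A steep rising line between these abscissas, together with a high horizontal line, adds $0$ at $p_1,\dots,p_i$ and $2$ at the other points. A steep falling line with a low horizontal line adds $0$ and $-2$. Combining these operations gives $S$. ∎

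We call the numbers $z_i$ *corrections*. In particular, colored points with distinct abscissas always have a committee.

### Arrangements with many median vertices

The following is a version of the construction of Tóth and Nivasch [6, 7]. We include it because we need a bound on its length.

**Proposition 2.2.** *For every $i\ge1$ one can construct, in time $2^{O(i^2)}$, an arrangement with at least $\frac12(3/2)^i$ times as many median vertices as lines. Hence $\Lambda(s)\ge\exp(\Omega(\sqrt{\ln s}))$.*

**Proof.** We maintain $n$ lines, each *plain* or *bold*, and a set of selected median vertices. Every selected vertex lies on one plain and one bold line, and every bold line carries exactly $d$ selected vertices. Start with two crossing lines and $d=1$.

Take a small $\varepsilon>0$. Replace each plain line $u$ by the lines $u+k\varepsilon$, $1\le k\le4d$. Replace each bold line $v$ by the lines $v+k\varepsilon^2$, $1\le k\le3d$. All these lines are declared plain.

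Let $e=u\cap v$ be a selected vertex, with $v$ bold. Let $a_e\le d-1$ count the other selected vertices $u'\cap v$ for which $u'$ passes above $e$. Add the bold line $\ell_e$ given by

$$\sigma+\tau=3d+a_e+\tfrac32,\qquad \sigma=\frac{y-v(x)}{\varepsilon^2},\quad \tau=\frac{y-u(x)}{\varepsilon}.$$

Then $\ell_e=v+\varepsilon(u-v)+O(\varepsilon^2)$. Thus every old line is replaced by exactly $4d$ nearby lines.

Consider a point of $\ell_e$ with $1/2<\sigma<3d+1$ and with $\sigma,\tau$ not integers. The number of lines above it is

$$2d(n-2)+a_e+(3d-\lfloor\sigma\rfloor)+(4d-\lfloor\tau\rfloor)\in\{2dn-1,\,2dn\}.$$

This part of $\ell_e$ is crossed at $6d$ distinct points, and each crossing changes the count by one. All these points are therefore median vertices of the $4dn$ new lines. Select them.

One step multiplies $d$ by $6$ and the number of selected vertices per line by $3/2$. After $i$ steps there are $2^{O(i^2)}$ lines. If the old coefficients have length $b$ over a common denominator, it suffices to take $\log(1/\varepsilon)=O(b+\log(dn))$. So the final coefficients have length $2^{O(i)}$. ∎

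## 3. APPROXIMATION ALGORITHM

Let $q$ be the size of a minimal committee of (1). By Mazurov's theorem, $q\le m$ [2]. As in boosting [4], we start from a fractional committee. The choice of a short level in Step 2 is a familiar device for line arrangements; compare [10].

**Step 1. A committee with a large margin.** Choose one vector $h$ in each of the $O(m^2)$ open cells cut out by the boundary lines of (1). Put $\sigma_j(h)=1$ if $h$ satisfies the $j$th inequality, and $\sigma_j(h)=-1$ otherwise. Find a basic optimal solution of

$$\sum_h u_h\to\min,\qquad \sum_h\sigma_j(h)u_h\ge1\quad(j=1,\dots,m),\qquad u_h\ge0.$$

Its value is at most $q$, and it has at most $m$ nonzero coordinates.

Take each $h$ with multiplicity $\lceil4mu_h\rceil$, and add one line if the total is odd. We obtain $N\le6mq$ lines. At least $N/2+m$ of them pass on the correct side of each colored point. Perturb the lines so that no two are parallel, no three are concurrent, and no crossing has abscissa $x_j$ for any $j$.

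**Step 2. Choice of a level.** Let $U_k(x)$ be the set of the $k$ highest lines at abscissa $x$. As $x$ grows, this set changes by exchanges of two lines. Among the integers $k$ with $|k-N/2|\le m/2$, choose one with the least number $E$ of exchanges. Write $U=U_k$, and let $e(h)$ be the number of exchanges involving $h$.

**Step 3. A hitting set.** For a black point $p_j$, let $Z_j$ consist of the lines outside $U(x_j)$ that pass above $p_j$. For a red point, let $Z_j$ consist of the lines of $U(x_j)$ that pass below it. Give each line the weight $1+e(h)$. Use the weighted greedy algorithm to find a set $S$ that meets every $Z_j$.

**Step 4. Correction.** Put $f(x)=|S\cap U(x)|-|S\setminus U(x)|$. Add to $S$ the lines given by Proposition 2.1 for the corrections $-f(x_j)$. Denote the result by $\hat K$.

**Theorem 3.1.** *If (1) has a committee, the algorithm runs in polynomial time and $\hat K$ is a committee. Its size is*

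$$O\!\left(q\ln m\cdot H(N)/N\right),\qquad N=O(m^2).$$

*The size is also $O(q\,\Lambda(s^{O(1)})\ln m)$, where $s$ is the length of (1).*

**Proof.** If $p_j$ is black, all lines of $U(x_j)$ pass above it. So does some line of $S\setminus U(x_j)$. Hence $F_S(p_j)\ge f(x_j)+2$. Similarly, $F_S(p_j)\le f(x_j)-2$ if $p_j$ is red. Thus $\hat K$ is a committee.

The total variation of $f$ is at most $2\sum_{h\in S}e(h)$. Therefore $|\hat K|$ is at most twice the weight of $S$.

Every $Z_j$ has at least $m/2$ elements. Giving every line the value $2/m$ thus yields a fractional hitting set of weight $(2/m)(N+2E)$. The greedy algorithm loses a factor of at most $1+\ln m$ against any fractional solution [11]. Consequently,

$$|\hat K|\le24q(1+\ln m)(1+2E/N).$$

The exchanges for $k=N/2$ are the median vertices of an arrangement of length $s^{O(1)}$. So $E/N$ is at most $H(N)/N$ and at most $\Lambda(s^{O(1)})$. Both quantities are at least $1/2$, which gives the stated bounds. ∎

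## 4. SYSTEMS OF COMPARISONS

A colored point compares the number of lines above it with half of the committee. For the lower bounds we need to compare the numbers of lines through two segments. Write $K(\theta,I)$ for the number of $h\in K$ with $h(\theta)\in I$.

**Definition 4.1.** A *system of comparisons* consists of the following rational data:

- a finite *pool* of lines with slopes in $[-1/2,1/2]$, of which $L\ge1$ are called *anchors*;
- bounded open intervals $J_0$ and $J_1$, where $J_1$ contains the intercepts of the anchors;
- a nonempty list of *comparisons* $(\theta_l,I_l,I'_l)$, $l=1,\dots,C$, where $|\theta_l|\le1/2$ and $I_l,I'_l$ are bounded open intervals;
- a positive integer $w$.

Its *end points* are the ends of the segments $\{\theta_l\}\times I_l$, $\{\theta_l\}\times I'_l$, $\{0\}\times J_0$ and $\{0\}\times J_1$. No pool line may pass through an end point.

**Definition 4.2.** A *witness* is a collection $K$ of pool lines, with multiplicities at most $w$, that contains all anchors and satisfies

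$$K(0,J_0)\le4,\qquad K(0,J_1)\le L,\qquad K(\theta_l,I_l)+2\le K(\theta_l,I'_l)\le w\quad\text{for all }l.$$

A *$(\Delta,\eta)$-solution* is a collection $K$ of arbitrary lines with slopes in $[-1,1]$, avoiding the end points, such that

$$K(0,J_0)\le\Delta,\qquad L\le K(0,J_1)\le\Delta L,$$

and $K(\theta_l,I_l)\le K(\theta_l,I'_l)+\Delta$ for all but at most $\eta C$ indices $l$.

**Theorem 4.1.** *There are an absolute integer constant $A$ and a randomized algorithm with the following property. The input is a system of comparisons, positive integers $T$ and $1/\eta$, and an arrangement of $n$ lines with $M=Dn$ median vertices. Let an integer $s\ge A$ bound the length of the input and the numbers $T$, $w$, $1/\eta$. Suppose that*

$$D\ge A\,(Tw/\eta)^2\ln s. \tag{3}$$

*In time $s^{O(1)}$ the algorithm outputs a number $q$ and a plane system (1) that has a committee, such that:*

*(a) if there is a witness, the system has a committee of at most $q$ members;*

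*(b) if there is no $(AT,\eta)$-solution, then with probability at least $1-e^{-s/64}$ every committee has more than $Tq$ members.*

The proof is deferred to the Appendix. Its idea is to place a copy of the comparisons near every median vertex. Each line of the arrangement becomes a bundle of parallel lines, and the bundles supply thresholds. For each comparison we test at random either that its left side is below a threshold or that its right side is above it. A bundle serves $2D$ vertices on average, so a small committee cannot adapt its thresholds to all the random choices.

## 5. ENCODING OF LINEAR EQUATIONS

### Recovering an integer

Comparisons hold only up to an additive error. We recover exact integers from the fact that half-planes have polynomially large discrepancy. The Fourier estimate below follows the method of Beck and Alexander; see [12]. Charikar, Newman, and Nikolov [13] used discrepancy bounds to amplify hardness in another setting.

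Let $R\ge20$ be an integer and $\Gamma=\{1,\dots,R\}^2$. Let $\mathcal F$ be the family of half-planes

$$n_1\alpha+n_2\beta<k+\tfrac12$$

with integers $|n_1|,|n_2|\le2R^{10}$, $n_2\ne0$, and $|k|\le4R^{11}$. For a collection $X$ of points, $X(Q)$ denotes the number of its points in $Q$.

**Lemma 5.1.** *Let $X$ be a collection of points in the plane, with $a=|X|/R^2\le R$. Suppose that $E\ge1$ and $|X(Q)-a\Gamma(Q)|\le E$ for all $Q\in\mathcal F$. Then $\operatorname{dist}(a,\mathbb Z)=O(E/\sqrt R)$.*

**Proof.** The four half-planes $\alpha+\beta<3/2$, $\alpha+\beta>2R+1/2$ and $\pm(\alpha-\beta)>R-1/2$ belong to $\mathcal F$ and miss $\Gamma$. So at most $4E$ points of $X$ lie outside the disk of radius $3R$ about the origin. Move these points to the origin. The signed measure $\mu=X-a\Gamma$ then has total mass zero, and $|\mu(Q)|\le5E$ on $\mathcal F$.

For a unit vector $\omega$, put $g_\omega(t)=\mu\{z:(\omega,z)<t\}$. This vanishes for $|t|>3R$. We claim that $|g_\omega(t)|\le5E$ if the line $(\omega,z)=t$ is at distance at least $R^{-8}$ from $\Gamma$.

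To see this, let $|t|\le3R$. Choose an integer vector $(n_1,n_2)$ within distance $2$ of $R^{10}\omega$, with $n_2\ne0$. On each side of $R^{10}t$, choose a half-integer threshold at distance between $6R$ and $7R$. Inside the disk, the given half-plane lies between the two resulting members of $\mathcal F$. All three contain the same points of $\Gamma$. The claim follows because $X$ is a nonnegative measure.

The remaining values of $t$ have measure at most $2R^{-6}$, and always $|g_\omega|\le R^3$. Hence $\int g_\omega^2\,dt=O(RE^2)$. Since $|\hat\mu(r\omega)|=|r\hat g_\omega(r)|$, polar coordinates and Plancherel's identity give

$$\int|\hat\mu(\xi)|^2|\xi|^{-3}\,d\xi=O(RE^2).$$

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(-1/2,1/2)^2$ and equal to $1$ on $[-1/4,1/4]^2$. For $z\in\Gamma$, let $k_z$ be the number of points of $X$ in $z+[-1/4,1/4]^2$. Put

$$f=\sum_{z\in\Gamma}\operatorname{sgn}(k_z-a)\,\psi(\cdot-z).$$

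The summands have disjoint supports, so $\int|\hat f|^2|\xi|^3\le\int|\hat f|^2(1+|\xi|^4)=O(R^2)$. By the Cauchy–Schwarz inequality, $\int f\,d\mu=O(ER^{3/2})$.

By the claim, each strip $i+1/4<\alpha<i+3/4$, $0\le i\le R$, contains at most $10E$ points of $X$. The same holds for $\beta$. Therefore

$$\int f\,d\mu\ge\sum_{z\in\Gamma}|k_z-a|-O(RE)\ge R^2\operatorname{dist}(a,\mathbb Z)-O(RE).$$

Comparing the two estimates proves the lemma. ∎

### From equations to comparisons

**Definition 5.1.** A *block system of width $B$* is a nonempty list of blocks of homogeneous linear equations with integer coefficients. In each block the absolute values of the coefficients sum to at most $B$. Blocks may share variables, and one variable $t$ is distinguished.

The system is *solvable* if it has a solution in integers from $[0,B]$ with $t=1$. It is *$\Delta$-unsolvable* if every assignment of nonnegative integers with $1\le t\le\Delta$ satisfies fewer than half of the blocks.

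**Theorem 5.1.** *From a block system of width $B$ and a positive integer $\Delta$, one can construct a system of comparisons and an integer $1/\eta$ with $w,1/\eta\le(2B\Delta)^{O(1)}$. The time is polynomial in the length, $B$, and $\Delta$. If the block system is solvable, there is a witness. If it is $\Delta$-unsolvable, there is no $(\Delta,\eta)$-solution.*

**Proof.** Let $R$ be a large absolute multiple of $(B\Delta)^2$, and put $L=R^2$.

*Boxes.* We first describe relations between collections of points $X_0,X_1,\dots$, called boxes. Every relation has the form

$$X_i(Q)=|X_j|,\qquad Q\in\mathcal F\cup\{\mathbb R^2\}. \tag{4}$$

Equality of sizes is the case $Q=\mathbb R^2$. To add the sizes of two boxes, take a new box and equate its counts in $\beta<3/2$ and $\beta>3/2$ to these sizes.

Each variable $x$ receives one box $X_x$, shared by all blocks. The box of $t$ has number $0$. For each block we impose the following conditions, using new auxiliary boxes.

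(i) Its equations hold for the sizes $|X_x|$. To express an equation, write it as an equality of two sums of variables and add $t$ to both sides.

(ii) For each of its variables $x$, we have $|X_x|+|X'|=B|X_0|$ with a new box $X'$.

(iii) For each of its variables $x$, there are boxes of sizes $r_0,\dots,r_L$ with $r_L=|X_x|$. For $0\le k\le L/2$ they satisfy $r_k+r_k=r_{2k}$ and $r_k+r_{L-k}=r_L$. Moreover, $X_x(Q)=r_{\Gamma(Q)}$ for all $Q\in\mathcal F$.

Each block uses $(2B\Delta)^{O(1)}$ relations. A solution of the block system satisfies all of them: let $X_x$ consist of $x$ copies of $\Gamma$, put $r_k=xk$, and fill the auxiliary boxes with copies of $(1,1)$ and $(1,2)$. Every box then has at most $2B^2L$ points.

*Comparisons.* Represent the point $(\alpha,\beta)$ of box $i$ by the line with slope $\alpha/(2R)$ and intercept $10i+R^{-13}\beta$. A half-plane $Q\in\mathcal F$ becomes a condition $h(\theta)<y$ or $h(\theta)>y$, with $|\theta|\le1/10$ and $|y-10i|\le1/10$.

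The pool consists of the images of $\Gamma$ in all boxes and the horizontal lines at heights $10i\pm3$ and $-10$. The anchors are the images of $\Gamma$ in box $0$. Put $J_0=(-11,-9)$, $J_1=(-1,1)$, and $w=2B^2L+4$.

For a relation (4) with the condition $h(\theta)<y$, use the comparisons

$$\bigl(\theta,\ (10i-2,y),\ (10j-4,10j+2)\bigr),\qquad \bigl(\theta,\ (10j-2,10j+2),\ (10i-4,y)\bigr).$$

For the condition $h(\theta)>y$, replace $(10i-2,y)$ by $(y,10i+2)$ and $(10i-4,y)$ by $(y,10i+4)$. For $Q=\mathbb R^2$, use the displayed comparisons with $\theta=0$ and $y=10i+2$. In every case add, for $k=i,j$, the *guard* comparisons

$$\bigl(0,\ (10k-5,10k-1),\ J_0\bigr),\qquad\bigl(0,\ (10k+1,10k+5),\ J_0\bigr).$$

Repeat comparisons so that every block contributes the same number $B'$ of them. Put $\eta=1/(2B')$.

If the block system is solvable, take the lines representing the boxes filled as above. Add two copies of each horizontal line at height $10i\pm3$ and four copies of the line at height $-10$. This is a witness.

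*Decoding.* Let $K$ be a $(\Delta,\eta)$-solution. Let $X_i$ consist of the points representing the lines of $K$ with intercepts in $(10i-1,10i+1)$. Put $a_x=|X_x|/L$, and assign to $x$ an integer nearest to $a_x$. Since $1\le a_t\le\Delta$, the value of $t$ lies in $[1,\Delta]$.

In at least half of the blocks, every comparison holds up to $\Delta$. Fix such a block. We show that the assignment satisfies it.

Each guard interval contains at most $2\Delta$ intercepts, and $|h(\theta)-h(0)|\le1/10$ for $h\in K$. Hence each relation (4) holds up to $5\Delta$. No point lies on the boundary of $Q$, because $K$ avoids the end points. So each addition of sizes is correct up to $10\Delta$. Condition (ii) now gives $a_x\le2B\Delta\le R$.

In (iii), put $d_k=r_k-ka_x$ and $d=\max_k|d_k|$. We have $d_L=0$, and for $k\le L/2$,

$$2|d_k|\le d+15\Delta,\qquad |d_{L-k}|\le|d_k|+15\Delta.$$

Thus $d\le45\Delta$, and $|X_x(Q)-a_x\Gamma(Q)|\le50\Delta$ on $\mathcal F$. By Lemma 5.1 and the choice of $R$, each $a_x$ is within $1/(4B)$ of its assigned integer.

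By (i), the numbers $a_x$ satisfy each equation of the block up to $O(B\Delta/L)<1/4$. The assigned integers therefore satisfy it up to $1/2$, and hence exactly. So the block system is not $\Delta$-unsolvable. ∎

## 6. LOWER BOUNDS FOR THE APPROXIMATION RATIO

### An explicit bound

We use the theorem of Dinur, Fischer, Kindler, Raz, and Safra [14], in the form of [15, Theorem 1.5]. It gives a constant $k$ and a polynomial reduction from formulas of length $\nu$ to lists of constraints. Each constraint involves at most $k$ variables over an alphabet of size $2^{O(\sqrt{\log\nu})}$. If the formula is satisfiable, all constraints can be satisfied. Otherwise no assignment satisfies more than a fraction $2^{-\sqrt{\log\nu}}$ of them.

**Lemma 6.1.** *A formula of length $\nu$ can be transformed in polynomial time into a block system of width $2^{O(\sqrt{\log\nu})}$. The system is solvable if the formula is satisfiable. Otherwise it is $\Delta$-unsolvable whenever $2\Delta^k<2^{\sqrt{\log\nu}}$.*

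**Proof.** Introduce an unknown $x_{v,\sigma}$ for each variable $v$ and letter $\sigma$. Introduce $y_{P,\beta}$ for each constraint $P$ and each assignment $\beta$ of its variables that satisfies it. The block of $P$ consists of the equations

$$\sum_\beta y_{P,\beta}=t,\qquad \sum_{\beta:\ \beta_v=\sigma}y_{P,\beta}=x_{v,\sigma}\quad(v\text{ in }P,\ \text{all }\sigma).$$

A satisfying assignment gives a solution in zeros and ones.

Conversely, suppose that at least half of the blocks hold, with $1\le t\le\Delta$. For each variable $v$ of a satisfied block, between $1$ and $\Delta$ letters have $x_{v,\sigma}>0$. Choose one of them uniformly and independently. The constraint of each satisfied block then holds with probability at least $\Delta^{-k}$. So some assignment satisfies a fraction at least $\Delta^{-k}/2$ of the constraints, and the formula is satisfiable. ∎

**Theorem 6.1.** *There is $c>0$ such that, unless $NP\subseteq BPP$, no randomized polynomial algorithm approximates the size of a minimal committee of (1) within the factor $\exp(c\sqrt{\ln m})$.*

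**Proof.** Take a formula of large length $\nu$. Put $T=\lfloor2^{\sqrt{\log\nu}/(2k)}\rfloor$ and $\Delta=AT$. Lemma 6.1 and Theorem 5.1 give a system of comparisons with $Tw/\eta=2^{O(\sqrt{\log\nu})}$.

Apply Proposition 2.2 with $i$ a sufficiently large constant multiple of $\sqrt{\log\nu}$. The arrangement has length $\nu^{O(1)}$, and (3) holds with $s=\nu^{O(1)}$.

Theorem 4.1 now gives a system of $m\le\nu^{O(1)}$ inequalities. Its minimal committee has at most $q$ members if the formula is satisfiable. Otherwise it has more than $Tq$ members with high probability. Finally, $T\ge\exp(c\sqrt{\ln m})$ for a suitable $c>0$. ∎

### A bound in terms of halving lines

To use an arbitrary arrangement, we need width polynomial in $\nu\Delta$ for every $\Delta$. The tables and power sums in the next proof come from OpenAI's reduction for the closest vector problem, as presented and adapted by Hair and Sahai [16]. The decoding by an irreducible factor also appears there. Nonnegativity makes our case much simpler.

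**Lemma 6.2.** *A 3CNF formula of length $\nu$ and a positive integer $\Delta$ can be transformed in time $(\nu\Delta)^{O(1)}$ into a system with one block, of width $(\nu\Delta)^{O(1)}$. The system is solvable if the formula is satisfiable, and $\Delta$-unsolvable otherwise.*

**Proof.** Take a prime $p$ with $\nu\Delta<p\le2\nu\Delta$. Identify the Boolean variables with distinct elements of $\mathbb F_p$. Let $P$ range over the clauses, $\beta$ over the satisfying assignments of $P$, and $x,y$ over $\mathbb F_p$. Impose the equations

$$\sum_\beta t^{P,\beta}=t,\qquad \sum_yz^{P,\beta}_{x,y}=t^{P,\beta},\qquad\sum_\beta z^{P,\beta}_{x,y}=z_{x,y}.$$

Require $z^{P,\beta}_{v,y}=0$ when $v$ is a variable of $P$ and $y\ne\beta_v$.

For $1\le j\le\Delta$, require also that $x\mapsto\sum_yz^{P,\beta}_{x,y}y^j$ be a polynomial function over $\mathbb F_p$ of degree at most $j(\nu-1)$. This is a system of homogeneous linear congruences. Write each of them with coefficients in $[0,p)$, and equate its left side to $p$ times a new unknown.

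Suppose the formula has a satisfying assignment. Interpolate it by a polynomial $f$ of degree below $\nu$. Put $z^{P,\beta}_{x,y}=1$ when $\beta$ agrees with the assignment and $y=f(x)$, and put $z^{P,\beta}_{x,y}=0$ otherwise. This extends to a solution with $t=1$ and all values at most $p$.

Conversely, take a nonnegative integer solution with $1\le t\le\Delta$. Since $p>\Delta$, Newton's identities give polynomials $\Psi^{P,\beta}(X,Y)$, monic in $Y$, such that

$$\Psi^{P,\beta}(x,Y)=\prod_y(Y-y)^{z^{P,\beta}_{x,y}}\quad\text{for all }x,\qquad \deg_X\Psi^{P,\beta}\le t^{P,\beta}(\nu-1).$$

The product $\prod_\beta\Psi^{P,\beta}$ has degree below $p$ in $X$. Its value at each $x$ does not depend on $P$. So it is the same polynomial $\Psi$ for all clauses.

Choose an irreducible factor $\Psi_0$ of $\Psi$, monic and of positive degree in $Y$. For each clause $P$ it divides some $\Psi^{P,\beta}$. For every variable $v$ of $P$, the only root of $\Psi_0(v,Y)$ is then $\beta_v$. These roots form an assignment that satisfies every clause. ∎

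**Theorem 6.2.** *There is $c>0$ with the following property. Suppose that circuits of polynomial size approximate the size of a minimal committee within the factor $\Lambda(s^c)^c$, for all plane systems of large length $s$ that have a committee. Then 3SAT has circuits of size $\nu^{O(\log\nu)}$.*

**Proof.** For any $T$, apply Lemma 6.2 and Theorem 5.1 with $\Delta=AT$. They give $Tw/\eta\le(\nu T)^{a}$ with an absolute constant $a\ge1$.

Put $s_0=\lceil\nu^{b\log\nu}\rceil$, where $b$ is a large constant. Fix an arrangement attaining $D=\Lambda(s_0)$, and put $T=\lfloor D^{1/(4a)}\rfloor$. By Proposition 2.2, $D\ge\nu^{8a}$ for large $b$ and $\nu$. Hence (3) holds when $s$ is a suitable fixed power of $s_0$.

The system produced by Theorem 4.1 has length at most $s_0^{a'}$ for an absolute constant $a'$. If $c\le\min\{1/a',1/(8a)\}$, the assumed ratio on this system is at most $D^c\le T$. So the circuits decide satisfiability, with error probability below $2^{-\nu}$. One choice of the random bits works for all formulas of length $\nu$. Building this choice and the arrangement into the circuit gives size $s_0^{O(1)}$. ∎

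## 7. CONCLUSIONS

Unless $NP\subseteq BPP$, the minimal committee problem for nonhomogeneous plane systems has no exact polynomial algorithm and no polylogarithmic approximation. Unless 3SAT has circuits of size $\nu^{O(\log\nu)}$, the best ratio attainable in polynomial time lies between $\Lambda(s^c)^c$ and $O(\Lambda(s^{O(1)})\ln s)$. With the bound announced in [9], this ratio is smaller than every power of $m$.

Determining the ratio more precisely is therefore a question about halving lines. It remains open whether the reduction can be made deterministic.

## REFERENCES

1. K. S. Kobylkin, Minimal committee problem for inconsistent systems of linear inequalities on the plane, *Pattern Recognit. Image Anal.* 16 (2006); arXiv:0802.1514.
2. Vl. D. Mazurov, M. Yu. Khachai, A. I. Rybin, Committee constructions for solving problems of selection, diagnostics, and prediction, *Proc. Steklov Inst. Math.*, Suppl. 1 (2002), 67–101.
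3. M. Khachay, M. Poberii, Complexity and approximability of committee polyhedral separability of sets in general position, *Informatica* 20 (2009), 217–234.
4. Vl. D. Mazurov, M. Yu. Khachai, Boosting and the polynomial approximability of the problem on a minimum affine separating committee, *Trudy Inst. Mat. Mekh. UrO RAN* 19, no. 2 (2013), 231–236.
5. P. Erdős, L. Lovász, A. Simmons, E. G. Straus, Dissection graphs of planar point sets, in *A Survey of Combinatorial Theory*, North-Holland, 1973, 139–149.
6. G. Tóth, Point sets with many $k$-sets, *Discrete Comput. Geom.* 26 (2001), 187–194.
7. G. Nivasch, An improved, simple construction of many halving edges, *Contemp. Math.* 453 (2008), 299–305.
8. T. K. Dey, Improved bounds for planar $k$-sets and related problems, *Discrete Comput. Geom.* 19 (1998), 373–382.
9. Q. Gu, Planar $k$-sets and halving lines: the exponent is one, preprint, December 2026; as reported by A. F. Holmsen and D. Lee, arXiv:2612.34200.
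10. J. Matoušek, Construction of $\varepsilon$-nets, *Discrete Comput. Geom.* 5 (1990), 427–448.
11. V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* 4 (1979), 233–235.
12. J. Matoušek, *Geometric Discrepancy*, Springer, 1999.
13. M. Charikar, A. Newman, A. Nikolov, Tight hardness results for minimizing discrepancy, *Proc. SODA*, 2011.
14. I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, *Comput. Complexity* 20 (2011), 413–504.
15. I. Dinur, P. Harsha, G. Kindler, Polynomially low error PCPs with polyloglog $n$ queries via modular composition, *Proc. STOC*, 2015; arXiv:1505.06362.
16. I. M. Hair, A. Sahai, Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$, arXiv:2608.14529.
17. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Occam's razor, *Inform. Process. Lett.* 24 (1987), 377–380.
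18. R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee, Boosting the margin, *Ann. Statist.* 26 (1998), 1651–1686.

## APPENDIX: PROOF OF THEOREM 4.1

Put

$$G=s^2,\qquad r=s^6,\qquad W=rGCw,\qquad q=A_1nW.$$

The absolute integer constant $A_1$ is fixed in the proof of (a), and $A$ is then taken large in terms of $A_1$. Note that $1\le D\le s$ and $M\le s^2$.

Small and generic parameters are chosen in the order in which they appear. There are boundedly many stages. At each stage, polynomially many strict inequalities or nonvanishing conditions of bounded degree must hold. Hence all parameters can be computed in time $s^{O(1)}$. None of them depends on a witness or on the random choices.

### Construction

**Step 1. Nodes and posts.** Call the $M$ median vertices *nodes*. Write a node as $e=u\cap v$, where $u$ has the greater slope. Its *axis* is the line $(u+v)/2$.

Perturb the arrangement, keeping the nodes median, so that:

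- no two lines are parallel and no three are concurrent;
- the nodes have distinct abscissas, and no axis contains a second node;
- three nodes are collinear only if they lie on a line of the arrangement.

If a line $u$ carries $d(u)$ nodes, choose $\lceil d(u)/D\rceil$ points of $u$ inside an edge of the arrangement adjacent to a node. Call them *posts*. There are at most $3n$ posts. Choose them generically, so that all posts and nodes have distinct abscissas and no three posts on three different lines are collinear.

**Step 2. Stations.** Take $Y\ge2$ such that all intervals of the system of comparisons and all intercepts of pool lines lie in $[-Y+2,Y-2]$. Take $0<\gamma<1/10$ such that every interval is longer than $4\gamma$ and every pool line is at vertical distance more than $3\gamma$ from every end point.

We choose distinct numbers called *stations*. For each comparison $l$, choose $G$ *series* of stations

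$$\xi_1<\xi'_1<\dots<\xi_r<\xi'_r$$

within $\gamma/4$ of $\theta_l$. The segments $[\xi_1,\xi'_r]$ of all series must be disjoint. Outside these segments choose:

- two *cap stations* within $\gamma/4$ of $0$, and two within $\gamma/4$ of $8Y$;
- for each anchor, a station in $[-1/2,1/2]$ at which no other pool line meets it.

Let $\delta$ be the least distance between stations, and put $S=2Y/\delta$.

**Step 3. Local coordinates.** At the node $e=u\cap v$, use the affine coordinates

$$\xi=\frac{u(x)-v(x)}{2\varepsilon^2}-2-\tau_e,\qquad \zeta=\frac{y-(u(x)+v(x))/2}{\varepsilon'}.$$

They preserve the order of abscissas and the relation "above". Each station $\xi$ gives a *station point* $(\xi,0)$ and a *window* $[\xi,\xi+\omega]\times[-11SY,11SY]$ at $e$.

First choose $\varepsilon>0$ small. Next choose generic $\tau_e\in(0,\delta/4)$, so that station points of three different nodes are never collinear. This is possible because these points move independently along distinct axes. Finally choose $0<\omega<\min(\delta,\gamma)/8$ and $\varepsilon'>0$ so small that

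$$\text{no line meets windows of three different nodes.} \tag{5}$$

We also take $\omega$ so small that no other pool line meets an anchor in the window of that anchor.

**Step 4. Colored points.** At every node place the following points, given in local coordinates.

*Series.* Give each series type 1 or type 2, with equal probabilities and independently over all nodes and series. Suppose the series belongs to comparison $l$.

- For type 1, write $I_l=(a,b)$. Place red points $p_i=(\xi_i,a-\gamma)$ and black points $p'_i=(\xi'_i,b+\gamma)$.
- For type 2, write $I'_l=(a,b)$. Place black points $p_i=(\xi_i,a+\gamma)$ and red points $p'_i=(\xi'_i,b-\gamma)$.

*Caps.* Assign to the cap stations near $0$ the intervals $J_0$ and $J_1$, each enlarged by $\gamma$ at both ends. Assign to the other two the intervals $(6Y,10SY)$ and $(-10SY,-6Y)$. The cap of $J_1$ has weight $\kappa=L$, and the others have weight $\kappa=1$. In the window of a cap, place $\lceil W/(D\kappa)\rceil$ consecutive pairs of points. Each pair is a red point at the lower end of the interval, followed by a black point at the upper end.

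*Gates.* In the window of each anchor, mark $Tq+1$ points of that anchor. Very close to each mark, place a black point below the anchor and a red point above it.

In addition, for every post $(x,u(x))$ place the red point $(x,u(x)-\varepsilon)$ and the black point $(x+\varepsilon,u(x+\varepsilon)+\varepsilon)$, in the original coordinates.

All colored points can be given distinct abscissas, so the resulting system has a committee.

### Proof of (a)

Let $K_0$ be a witness. It has at most $s^2$ lines. Put $g_l=K_0(\theta_l,I_l)+1\le w$.

We form two collections of numbers, $V^+$ and $V^-$. For each pair $\xi_i,\xi'_i$ in each series of comparison $l$, put $g_l$ copies of $2+\xi_i+\delta/2$ into $V^+$ and $g_l$ copies of $2+\xi'_i+\delta/2$ into $V^-$. Pad both collections to size $W$ with copies of $3$.

Replace every line $u$ of the arrangement by the *bundle* of $2W$ lines

$$u-\varepsilon^2\alpha\quad(\alpha\in V^+),\qquad u+\varepsilon^2\alpha\quad(\alpha\in V^-).$$

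Consider a node $e=u\cap v$. The contributions to $F$ of all other bundles cancel there, because $e$ is median. The upper half of the bundle of $u$ lies above all windows of $e$, and the lower half of the bundle of $v$ lies below them. These contributions also cancel.

The line $u-\varepsilon^2\alpha$ rises through the axis at $\xi=\alpha-2-\tau_e$. The line $v+\varepsilon^2\alpha$ falls through it at the same place. For small $\varepsilon'$, these lines miss all windows of $e$. So the bundles contribute $2g_l$ to $F$ at the stations $\xi'_i$ of comparison $l$, and $0$ at every other station.

Now add a copy of $K_0$ in the local coordinates of every node. This adds at most $Ms^2$ lines. Each copy lies close to the axis of its node, so its contribution is constant on the windows of any other node.

It remains to choose corrections. Regard each series, each cap, the gates of each anchor, and each single point at a post as a separate group. Every group is consecutive in the order of abscissas.

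- In a series, $F(p_i)$ does not depend on $i$. The difference $F(p'_i)-F(p_i)$ equals $2g_l-2K_0(\theta_l,I_l)=2$ for type 1. For type 2 it equals $2g_l-2K_0(\theta_l,I'_l)\le-2$. So one constant correction gives the required signs.
- On the gates of an anchor, $F$ takes one value at the black points and a value smaller by at least $2$ at the red points. Again a constant correction suffices.
- In a cap, correct every value to $\pm1$. Consecutive corrections differ by $O(\kappa)$. For the caps near $8Y$, this holds because all pool lines there lie strictly between $-6Y$ and $6Y$. The variation inside all caps is $O(MW/D)=O(nW)$.
- At a post, the bundles contribute at most $4W$ in absolute value, since the post is adjacent to a node. So the corrections there are $O(W)$.

In each group we make some corrected value equal to $\pm1$, so all corrections have the same parity.

At the nodes there are $O(MGC)$ groups, with corrections $O(Ms^2)$. The jumps between these groups total $O(s^6GC)=O(W)$. The jumps at posts total $O(nW)$. By Proposition 2.1 we obtain a committee of at most $A_1nW=q$ lines, with $A_1$ absolute.

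### Proof of (b)

Let $K$ be a committee with $|K|\le Tq$. We assume that its lines avoid all colored points, all station points, and the copies of the end points at all nodes. We shall find an $(AT,\eta)$-solution at one of the nodes, unless an event of probability at most $e^{-s/64}$ occurs.

**Lemma A.1.** *There are at most $4D|K|$ pairs $(h,e)$ such that $h\in K$ crosses the axis of $e$ in the range $|\xi|\le1$.*

**Proof.** Let $k_u$ be the number of lines of $K$ that pass above the red point and below the black point at every post of $u$. By (2), at each such post at least $k_u$ lines pass below the red point and above the black one.

A line of the latter kind crosses $u$ next to the post. It cannot do this at two posts of $u$. For small $\varepsilon$, it cannot do this at posts of three different lines. Hence $\sum_uk_u\,d(u)/D\le2|K|$.

Now suppose that $h$ crosses the stated parts of at least three axes. These parts lie within $O(\varepsilon^2)$ of their nodes, with a constant depending only on the arrangement. For small $\varepsilon$ the nodes must be collinear, so they all lie on one line $u$ of the arrangement. Moreover, $h$ is within less than $\varepsilon$ of $u$ near its posts, so $h$ is counted by $k_u$. The number of pairs is therefore at most $2|K|+\sum_uk_ud(u)\le4D|K|$. ∎

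Call a line *attached* to $e$ if it meets a segment $\{\xi\}\times[-Y,Y]$ at some station $\xi$ of a series. By (5), each line is attached to at most two nodes.

Let $\sigma$ be the slope of an attached line in the local coordinates. Call the line *flat* if $|\sigma|\le1$, *intermediate* if $1<|\sigma|\le S$, and *steep* otherwise. Let $K_e$ be the collection of flat lines of $K$ attached to $e$, and let $j_e$ be the number of intermediate ones.

**Lemma A.2.** *Every node satisfies $K_e(0,J_1)\ge L$. At least $3M/4$ nodes satisfy*

$$K_e(0,J_0)+K_e(0,J_1)/L+j_e\le32A_1T.$$

**Proof.** By (2), for each gate some line of $K$ meets the short segment joining its two points. An anchor has more than $|K|$ gates, so one line meets two of them. If the gates are short enough, this line is as close to the anchor as we wish. These lines are distinct for distinct anchors, are flat and attached, and have intercepts in $J_1$. This proves the first claim.

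The *load* of a cap is the number of lines that pass above all its red points and below all its black points. By (2), for each pair of the cap at least this many lines pass below the red point and above the black one. A line can do so for only one pair of a cap, since it then crosses the height of the red points between the two abscissas. By (5), it can do so in at most eight caps. Therefore

$$\sum_{\text{caps}}\frac{\text{load}}{\kappa}\le\frac{8D|K|}{W}\le8A_1TM.$$

A flat line with intercept in $J_0$ or $J_1$ belongs to the load of the corresponding cap. In the windows near $8Y$, an intermediate line satisfies $6Y<|\zeta|<10SY$. So it belongs to the load of one of the other two caps. Markov's inequality gives the second claim. ∎

Call a pair $(e,l)$ *violated* if

$$K_e(\theta_l,I_l)>K_e(\theta_l,I'_l)+2j_e.$$

Put $\eta_1=\eta/4$. The last lemma combines the counting argument of [17] with the sampling of votes used in [18].

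**Lemma A.3.** *With probability at least $1-e^{-s/64}$, every committee $K$ as above has fewer than $\eta_1MC$ violated pairs.*

**Proof.** Let $N=MGC$ be the total number of series at all nodes. Then $q=A_1rwN/D$.

*Violated pairs determine types.* For a series $\pi$ of comparison $l$ at the node $e$, put

$$d_\pi(h)=\frac1r\sum_{i=1}^r\bigl([h\text{ above }p'_i]-[h\text{ above }p_i]\bigr),$$

where brackets denote indicators. By (2), the sum $\sum_{h\in K}d_\pi(h)$ is at least $1$ for type 1 and at most $-1$ for type 2.

Define $\varphi_\pi(h)$ in the same way, with the station points in place of the colored points. The function $\varphi_\pi$ does not depend on the types. A line crosses an axis at most once. So $\varphi_\pi(h)\in\{0,\pm1/r\}$, and at each node it is nonzero for at most one series. Put $\Phi_\pi=\sum_{h\in K}\varphi_\pi(h)$.

We compare $d_\pi$ and $\varphi_\pi$ for each kind of line.

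- If $h$ is not attached to $e$, then $d_\pi(h)=\varphi_\pi(h)$.
- A steep line meets only one of the segments $\{\xi\}\times[-Y,Y]$ at $e$. So $|d_\pi(h)-\varphi_\pi(h)|$ sums to at most $1/r$ over the series of $e$.
- An intermediate line has $|d_\pi(h)|\le1$.
- A flat line has $d_\pi(h)\le-[h(\theta_l)\in I_l]$ for type 1, and $d_\pi(h)\ge-[h(\theta_l)\in I'_l]$ for type 2. This follows from the shifts by $\gamma$ in Step 4.

Let $E_\pi$ be the sum of $|d_\pi-\varphi_\pi|$ over the steep lines and of $|\varphi_\pi|$ over the flat and intermediate lines attached to $e$. Then

$$\Phi_\pi\ge K_e(\theta_l,I_l)-j_e+1-E_\pi\quad\text{for type 1},$$

$$\Phi_\pi\le K_e(\theta_l,I'_l)+j_e-1+E_\pi\quad\text{for type 2}.$$

Put $z_{e,l}=K_e(\theta_l,I'_l)+j_e+1/2$. If $(e,l)$ is violated and $E_\pi\le1/2$, it follows that

$$\Phi_\pi\ge z_{e,l}+1\ \text{ for type 1},\qquad \Phi_\pi\le z_{e,l}-1\ \text{ for type 2}. \tag{6}$$

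Each line is attached to at most two nodes, so $\sum_\pi E_\pi\le2|K|/r\le2A_1TwN/D$. By (3), at most $\eta_1N/8$ series have $E_\pi>1/2$.

*A short description of the numbers $\Phi_\pi$.* Retain each line of $K$ independently with probability

$$\lambda=\frac{100A_1Tw}{\eta_1r}\le1.$$

Let $K'$ be the sample, and put $\Phi'_\pi=\lambda^{-1}\sum_{h\in K'}\varphi_\pi(h)$. By Lemma A.1,

$$\sum_\pi\mathbb E(\Phi'_\pi-\Phi_\pi)^2\le\frac{4DTq}{\lambda r^2}=\frac{\eta_1N}{25}.$$

Apply Markov's inequality to this sum and to $|K'|$. Since $8/25+1/3<1$, there is a sample such that $|\Phi'_\pi-\Phi_\pi|<1$ for all but at most $\eta_1N/8$ series, and

$$|K'|\le k_0:=3\lambda Tq=\frac{300A_1^2T^2w^2N}{\eta_1D}.$$

*Counting.* A *rule* consists of a collection $K'$ of at most $k_0$ lines, a set of at least $\eta_1MC$ pairs $(e,l)$, and a half-integer $z_{e,l}\in[0,Tq+1]$ for each of these pairs. For every series of such a pair, the rule predicts type 1 if $\Phi'_\pi>z_{e,l}$, and type 2 otherwise. It makes at least $\eta_1N$ predictions.

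Suppose that a committee has at least $\eta_1MC$ violated pairs. By (6) and the choice of the sample, some rule makes at most $\eta_1N/4$ errors. So at least three quarters of its predictions are correct.

The predictions of a fixed rule do not depend on the random types. By Hoeffding's inequality, three quarters of them are correct with probability at most $e^{-\eta_1N/8}$.

For a line of $K'$, only its position relative to the station points matters, and there are $s^{O(1)}$ such positions. Hence the number of different rules is at most

$$\exp\bigl(O(\ln s)(k_0+N/G)\bigr)\le e^{\eta_1N/16}.$$

The last inequality follows from (3), $G=s^2$, and $\eta\ge1/s$, provided $A$ is large. The probability that some rule succeeds is therefore at most $e^{-\eta_1N/16}\le e^{-s/64}$. ∎

Assume the conclusion of Lemma A.3. Then fewer than $M/4$ nodes have more than $\eta C$ violated comparisons. So some node $e$ has at most $\eta C$ violated comparisons and also satisfies both bounds of Lemma A.2. For $A\ge64A_1$, the collection $K_e$, read in the local coordinates of $e$, is an $(AT,\eta)$-solution. This proves (b) and completes the proof of Theorem 4.1. ∎
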